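\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\lo}{\underline s}
\newcommand{\hi}{\bar s}

\title{Foresight Can Defeat Positive Reinforcement:\\ Long-Term Fairness with Competing Institutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work on long-term fairness recommends that decision-makers plan for the effect of their decisions on the population. We show that this advice can backfire under competition. Ranked institutions select from a large common pool, share a fairness target, and face two groups with identical score distributions. The composition of the pool takes small random steps up or down, with mean given by positive reinforcement. Myopic institutions reach the target, and so does a single far-sighted planner. Competing far-sighted institutions need not, because each gains from the applicants passed over by the institution above it. For every regular score distribution we give an open set of two-institution markets, with equal fairness weights and a small second institution, in which the latter's admissions stay a fixed mean-square distance from the target. This holds, for patient institutions and small steps, in every subgame perfect equilibrium that does not condition on past admissions. For any number of institutions, if the last is large enough to control the pool and the others weight fairness heavily, we determine the limiting pool in all Markov equilibria. There is a sharp threshold for fairness, and below it the minority share can fall to its lowest possible value. Finally, a cap on the gap between group cutoffs, proportional to the pool's distance from the target, restores long-term fairness in every Nash equilibrium, for all capacities and positive weights. We find the sharp constant for this guarantee against arbitrary capped rivals.
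\end{abstract}

\section{Introduction}

Selection decisions change the population from which later selections are made. Rules that ignore this feedback can harm the groups they are meant to protect \citep{liu,zhang}. The usual remedy is to model the feedback and optimize over a long horizon \citep{wen,yin}. That remedy was developed for a single decision-maker. In admissions and hiring, several institutions draw on one pool, and each plans for itself.

\citet{pgmp} introduced a model of this situation. Ranked institutions select in turn, and each trades the scores of its class against the distance of its minority share from a common target. Admitting a group above its share of the pool attracts more applicants from that group. With identical score distributions, they show that the pool and all admissions converge to the target when each institution maximizes its utility in the current round. They ask whether competing institutions can be made to advance long-term fairness together without colluding.

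The institutions in that result never take the feedback into account. We ask what happens when they do, so that each maximizes the discounted sum of the same utility. One might expect faster convergence, since they agree on the target and it costs nothing to meet once the pool has reached it.

Instead, convergence can fail. An institution that favors the under-represented group passes over strong applicants, who become available to the next institution. This \emph{windfall} ends when the pool becomes balanced. A myopic institution collects it while helping the pool along. A far-sighted institution has a reason to make it last. If the higher-ranked institution responds by pushing harder, the windfall grows.

\paragraph*{Contributions}
All results assume a large pool, a common ranking of the institutions, and identical regular score distributions. They concern patient institutions and a pool that moves in small random steps, as specified in Section~\ref{sec:model}.
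\begin{itemize}
\item We show that foresight alone can destroy long-term fairness (Theorem~\ref{thm:equal}). Two institutions have the same target and fairness weight $\lambda$, and the capacity of the second lies between a large multiple of $\lambda$ and $\lambda^{2/3}$. Its fairness loss is then bounded below by a constant in \emph{every} equilibrium that does not condition on past admissions. Such equilibria exist. The loss vanishes under myopic play and under a single planner.
\item For any number of institutions, with a large last institution and heavy fairness weights above it, we show that in every Markov equilibrium the pool concentrates on the maximizers of an explicit function (Theorem~\ref{thm:threshold}). This gives a sharp threshold for fairness, and conditions under which the minority share collapses.
\item We give a mechanism that needs no transfers or communication (Theorem~\ref{thm:cap}). Cap the gap between the group cutoffs at $\gamma$ times the pool's distance from the target, with the gap favoring the under-represented group. If $\gamma$ is less than four times the last institution's fairness weight, its best response yields long-term fairness whatever the others do within the cap. The constant four cannot be increased. In the markets of Theorem~\ref{thm:equal}, the top institution can achieve this alone, to its own benefit, by committing to be myopic.
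\end{itemize}

\section{Related Work}

The delayed effects of fairness constraints are studied by \citet{liu}, and their effects on participation by \citet{zhang}. Long-horizon policies for one decision-maker are designed by \citet{wen} and \citet{yin}, and \citet{jabbari} study the price of fairness in short- and long-term selection. With several decision-makers, \citet{dwork} and \citet{gradwohl} show that classifiers that are fair separately can be unfair together, and \citet{bentley} analyze competition in score-based admissions. These multi-agent models have a fixed population.

In economics, \citet{coate} show that affirmative action can sustain disparities through the incentives of workers. Dynamic models of mentoring and homophily include \citet{athey}, \citet{muller} and \citet{moisson}. In our model applicants always respond favorably to admissions, and the failure comes from the interaction between institutions.

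Several older ideas appear in our argument. That one employer gains from another's group preferences goes back to \citet{becker}. That a recipient may prolong the condition that attracts help is the Samaritan's dilemma \citep{buchanan}. The pool is also a shared stock, as in the dynamic free-riding model of \citet{fershtman}, although here an institution may actively undo the contributions of others. The proof of Theorem~\ref{thm:equal} borrows the test-function argument of viscosity solutions \citep{cil} and applies it to a weighted difference of two players' values.

\textit{Closest prior work:} The utilities and the reinforcement model are due to \citet{pmp} for one institution and to \citet{pgmp} for several. The latter obtain negative feedback by changing the population's response to a role-model rule. We keep pure positive reinforcement, their favorable case, and let the institutions look ahead. We are not aware of an earlier equilibrium analysis of this game.

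\section{Modeling Far-Sighted Multi-Agent Decision-Making}\label{sec:model}

In each round there is a unit mass of applicants, a fraction $s$ of whom belong to the minority group. Institutions $1,\dots,K$, with $K\ge2$, select in rank order. Institution $k$ has capacity $c_k>0$. Write $C_k=c_1+\dots+c_k$ and $C=C_K<1$. After seeing the choices above it, institution $k$ chooses the minority fraction $a_k$ of its class, subject to availability, and admits the best remaining applicants of each group. Its utility is
\[
U_k=R_k-\lambda_k(a_k-\alpha)^2 .
\]
Here $R_k$ is the mean score of its class, $\alpha$ is the common target, and $\lambda_k>0$. The \emph{Multi-agent Fair-Greedy} (MFG) policy of \citet{pgmp} has each institution maximize its current $U_k$.

\begin{assumption}\label{asm:F}
Both groups have the score distribution $F$. It is \emph{regular}: it has finite variance, its support is an interval, and on the interior of that interval its density is continuous, positive and at most $\bar f<\infty$.
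\end{assumption}
This assumption is in force throughout. It covers Gaussian and uniform scores. We write $Q(v)=F^{-1}(1-v)$ for the upper quantile function and $x=\alpha-s$ for the \emph{shortfall}.

\paragraph*{Resource pool evolution}
Fix $0<\lo<\alpha<\hi<1$ and put $\sigma=\min(\lo,1-\hi)$. The state lies on the grid $\{\lo,\lo+\eta,\dots,\hi\}$. Let $d=\sum_kc_ka_k/C-s$ be the minority share of admissions minus its share of the pool. The update is
\begin{equation}\label{eq:pool}
s_{t+1}=[\,s_t+\eta\xi_t\,]_{[\lo,\hi]},\qquad \Pr(\xi_t=\pm1\mid\text{past play})=\frac{1\pm d_t}{2},
\end{equation}
where the brackets denote projection. The mean step before projection is $\eta d_t$, as in pure positive reinforcement. The random step replaces the Poisson sampling of \citet{pgmp} and makes the state space finite. Both probabilities in \eqref{eq:pool} are at least $\sigma/2$.

\paragraph*{Far-sighted institutions}
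For a discount factor $\delta\in[1/2,1)$ and a process $Z_t$, let
\[
\av Z=(1-\delta)\,\E\sum_{t\ge0}\delta^tZ_t,\qquad r=\frac{1-\delta}{\eta}.
\]
Institution $k$ maximizes $\av{U_k}$. Small $r$ means that its horizon is long compared with the time needed to move the pool. We measure unfairness by
\[
\mathcal L=\av{\sum_k\frac{c_k}{C}(a_k-\alpha)^2},
\]
and \emph{long-term fairness} means that $\mathcal L\to0$ as $r+\eta\to0$.

A public random signal, irrelevant to payoffs, is drawn at the start of each round. Call a subgame perfect equilibrium \emph{pool-based} if actions depend only on the history of states and signals and on the choices already made in the current round. Such strategies may react to the pool in any way, but cannot directly reward or punish a rival's past admissions. A pool-based equilibrium is \emph{Markov} if earlier states and signals are also ignored. For Markov play, a bound on $\av{\cdot}$ from every initial state also bounds the long-run time average, since the initial state can be drawn from the stationary distribution.

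\paragraph*{The windfall}
It is convenient to describe actions by the cumulative bias $b_k=\sum_{j\le k}c_j(a_j-s)$, with $b_0=0$. Then $d=b_K/C$, and institution $k$ chooses
\begin{equation}\label{eq:feas}
b_k\in[\,b_{k-1}-c_ks,\ b_{k-1}+c_k(1-s)\,]\cap[\,-(1-C_k)(1-s),\ (1-C_k)s\,].
\end{equation}
Define $G_0=0$ and
\[
\Delta_k(s,b)=Q\Big(C_k-\frac b{1-s}\Big)-Q\Big(C_k+\frac bs\Big),\qquad G_k(s,b)=\int_0^b\Delta_k(s,b')\,db'.
\]
The \emph{cutoff gap} $\Delta_k(s,b_k)$ is the majority cutoff minus the minority cutoff after institution $k$ has selected. The quantity $G_k(s,b_k)\ge0$ is the total score given up by the first $k$ institutions.

\begin{lemma}\label{lem:windfall}
We have $c_kU_k=\int_{C_k-c_k}^{C_k}Q+u_k$, where
\begin{equation}\label{eq:u}
u_k=G_{k-1}(s,b_{k-1})-G_k(s,b_k)-\frac{\lambda_k}{c_k}\,(c_kx+b_{k-1}-b_k)^2 .
\end{equation}
With $m=4/\bar f$, we have $\partial_b\Delta_k\ge m$. There is a constant $H$ such that $\frac m2b^2\le G_k(s,b)\le\frac H2b^2$.
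\end{lemma}
We may therefore use $u_k$ as the payoff. Its first term is the windfall. Proofs of this lemma and of the next two propositions are in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:exist}
A Markov equilibrium exists.
\end{proposition}

\begin{proposition}\label{prop:bench}
Under the MFG policy, and under any joint policy that maximizes $\av{\sum_ku_k}$, we have $\mathcal L\le M(r+\eta)$. The constant $M$ does not depend on $\delta$, $\eta$ or the initial state.
\end{proposition}
The first part is the counterpart of the convergence theorem of \citet{pgmp}. Thus competition without foresight achieves fairness, and so does foresight without competition. The next theorem shows that their combination need not.

\begin{theorem}\label{thm:equal}
Fix $F,\alpha,\lo,\hi$ and $c_1\in(0,1)$. There are constants $A,\nu>0$ with the following property. Let $K=2$ and $\lambda_1=\lambda_2=\lambda$, and suppose that
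\begin{equation}\label{eq:window}
A\lambda\le c_2\le\lambda^{2/3},\qquad r+\eta\le c_2^2/A .
\end{equation}
Then in every pool-based equilibrium and from every initial state,
\[
\av{(a_2-\alpha)^2}\ge\nu,\qquad \av{u_2}\ge\nu c_2^2,\qquad \av{u_1}\le-\nu c_2^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:equal}. The range for $c_2$ has nonempty interior for all small $\lambda$. The constant $\nu$ does not depend on $\lambda$, $c_2$, $\delta$ or $\eta$.

\begin{remark}
The theorem applies even if the pool starts at the target. Its proof shows that the pool stays fairly close, with $\av{x^2}=O(\sqrt{c_2})$. Nevertheless, the top institution keeps paying to move the pool, and the second collects the windfall while admitting unbalanced classes.
\end{remark}

\begin{remark}
The proof does not compute any equilibrium. It considers a history that nearly minimizes $V_2-wV_1$ minus a test function, where $V_k$ are continuation values and $w>0$ is small. There, up to a controlled error, the institutions want to move the pool in the same direction, so the second has no costly resistance to offer. A one-round inequality then bounds $V_2-wV_1$ from below at that history, and hence at all histories.
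\end{remark}

\section{Variations on the Fairness Weights}

We next consider selective institutions with a strong commitment to the target, followed by a large institution with an arbitrary fairness weight. Suppose that the first $K-1$ institutions admit the fraction $\alpha$ and the last cancels their effect on the pool by choosing $b_K=0$. Its payoff is then
\[
\psi(s)=W(s)-\frac{\lambda_KC^2}{c_K}(\alpha-s)^2,\qquad W(s)=G_{K-1}\big(s,\,C_{K-1}(\alpha-s)\big).
\]
Define
\[
\lambda^*=\frac{c_K}{C^2}\ \sup_{s\in[\lo,\hi],\ s\ne\alpha}\ \frac{W(s)}{(\alpha-s)^2}.
\]
Under the capacity condition below, $W$ is well defined, and $0<\lambda^*<\infty$ by Lemma~\ref{lem:windfall}.

\begin{theorem}\label{thm:threshold}
Fix $K,F,\alpha,\lo,\hi,\lambda_K$ and capacities with $C_{K-1}<\sigma C$. Consider a sequence of games in which $\eta\to0$, $r\to0$ and $r\min_{k<K}\lambda_k\to\infty$. For any Markov equilibria and initial states,
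\[
\av{\psi(s)}\longrightarrow\max_{[\lo,\hi]}\psi .
\]
Hence the discounted fraction of time spent outside any neighborhood of the maximizers of $\psi$ tends to zero. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda_K>\lambda^*$, then $\mathcal L\to0$.
\item[(b)] If $\lambda_K<\lambda^*$, then $\alpha$ is not a maximizer, and $\liminf\mathcal L>0$.
\item[(c)] If $\lambda_K<c_KC_{K-1}^2/(2\bar fC^2)$, then every maximizer is $\lo$ or $\hi$. If also $\hi$ is close enough to $\alpha$, then $\av{s}\to\lo$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:threshold}.

\begin{remark}
For scores uniform on $[0,1]$, we have $W(s)=C_{K-1}^2(\alpha-s)^2/(2s(1-s))$. Take $\alpha=0.4$, $[\lo,\hi]=[0.1,0.5]$, $C_{K-1}=0.03$ and $c_K=0.32$. Then $\lambda^*\approx0.013$. In the limit of the theorem, the minority share of the pool is $0.4$ for $\lambda_K>\lambda^*$ and $0.1$ for $\lambda_K<\lambda^*$. Myopic institutions bring it to $0.4$ for all positive weights.
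\end{remark}

\section{Restoring Long-Term Fairness without Collusion}

Both failures are financed by the preferences of higher-ranked institutions, which suggests limiting those preferences. We say that the \emph{$\gamma$-cap} holds if, in every round,
\begin{equation}\label{eq:cap}
\Delta_k(s,b_k)\ \text{ lies between $0$ and }\gamma(\alpha-s)\qquad\text{for all }k<K .
\end{equation}
The last institution is unrestricted. Compliance can be checked from the cutoffs and the composition of the pool.

The cap obliges no institution to give a preference. An institution that admits purely by score either equalizes the two cutoffs or lowers only the higher one. It therefore satisfies \eqref{eq:cap} whenever its predecessor does.

\begin{theorem}\label{thm:cap}
\begin{enumerate}
\item[(a)] Let $K$ and the capacities be arbitrary, and let $0<\gamma<4\lambda_K$. Suppose that institutions $1,\dots,K-1$ use any strategies obeying the $\gamma$-cap, and that institution $K$ best-responds. Then
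\[
\av{x^2}+\mathcal L\le M(r+\eta),
\]
where $M$ does not depend on those strategies, on $\lambda_1,\dots,\lambda_{K-1}$, on $\delta$ and $\eta$, or on the initial state. In particular, the bound holds in every Nash equilibrium of the capped game.
\item[(b)] Let $\gamma>4\lambda_2$. There are a two-institution market and a rule for institution $1$ obeying the $\gamma$-cap such that, under any best responses of institution $2$, $\liminf\mathcal L>0$ as $r+\eta\to0$.
\end{enumerate}
\end{theorem}
The admissible range of $\gamma$ does not depend on the score distribution, the capacities or the number of institutions. Part (a) allows arbitrary history dependence, including threats and joint action by the higher-ranked institutions. With two institutions and equal weights, a unilateral commitment is enough.

\begin{corollary}\label{cor:commit}
Let $K=2$ and $\lambda_1=\lambda_2$. If institution $1$ commits to its Fair-Greedy action and institution $2$ best-responds, then $\mathcal L\to0$ and $\av{u_1}\to0$ as $r+\eta\to0$. In the markets of Theorem~\ref{thm:equal}, for small enough $r+\eta$, institution $1$ strictly prefers this commitment to every pool-based equilibrium.
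\end{corollary}
Both results are proved in Appendix~\ref{app:cap}.

\section{Conclusion}

A shared target, identical score distributions and positive reinforcement do not ensure long-term fairness when competing institutions plan ahead. The score that one institution gives up is a gain to the next, which may then prefer that the imbalance continue. A cap on preferences that shrinks with the shortfall removes this incentive.

The negative results hold in the stated parameter ranges and equilibrium classes, and their proofs use the random step in \eqref{eq:pool}. They do not exclude fair equilibria sustained by punishing past admissions. Proposition~\ref{prop:bench} and Theorem~\ref{thm:cap} use only the mean and the size of the step, so they also hold for deterministic reinforcement. Classifying all capacities and weights remains open, as do the cases of distinct score distributions and of applicants who rank the institutions differently.

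\appendix
\section*{Appendices}
The letter $M$ denotes a positive constant that may change from line to line. It never depends on $\delta$, $\eta$, the strategies or the initial state.

\section{Payoffs, existence and benchmarks}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:windfall}]
The first $k$ institutions admit the top fraction $C_k+b_k/s$ of the minority and the top fraction $C_k-b_k/(1-s)$ of the majority. Their total score is
\begin{equation}\label{eq:total}
s\int_0^{C_k+b_k/s}Q+(1-s)\int_0^{C_k-b_k/(1-s)}Q=\int_0^{C_k}Q-G_k(s,b_k),
\end{equation}
since both sides agree at $b_k=0$ and have the same derivative. Subtracting the same identity for $k-1$ and using $c_k(\alpha-a_k)=c_kx+b_{k-1}-b_k$ gives \eqref{eq:u}.

Since $Q'\le-1/\bar f$, we have $\partial_b\Delta_k\ge1/(\bar fs(1-s))\ge m$, and so $G_k\ge mb^2/2$. Near $b=0$, the derivative $\partial_b\Delta_k$ is bounded uniformly in $s$. By \eqref{eq:total}, $G_k$ is continuous and bounded on its compact domain. These two facts give the upper bound.
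\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:drift}
Let $y\in[\lo,\hi]$, and let $\phi\ge0$ be convex with $\phi(y)=0$ and $\phi'$ being $L$-Lipschitz. Under any strategies,
\[
\av{-\phi'(s)\,d}\le r\phi(s_0)+L\eta/2 .
\]
In particular,
\begin{equation}\label{eq:drift}
\av{(y-s)\,d}\le\frac{r+\eta}2\qquad\text{and}\qquad\av{x^2}\le\mathcal L+r+\eta .
\end{equation}
\end{lemma}
\begin{proof}
Projection onto $[\lo,\hi]$ does not increase $\phi$. Hence
\[
\E\phi(s_{t+1})\le\E\phi(s_t)+\eta\,\E[\phi'(s_t)d_t]+L\eta^2/2 .
\]
Multiply by $(1-\delta)\delta^t/\eta$ and sum, using $\sum_t\delta^t(\E\phi(s_t)-\E\phi(s_{t+1}))\le\phi(s_0)$. This proves the general bound. The choice $\phi=(s-y)^2/2$ gives the first part of \eqref{eq:drift}. For the second, let $\pi=\sum_kc_ka_k/C$. Then $xd=x^2+x(\pi-\alpha)\ge\frac12x^2-\frac12(\pi-\alpha)^2$, and $\av{(\pi-\alpha)^2}\le\mathcal L$ by Jensen's inequality.
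\end{proof}

For $p\in\mathbb R^K$, let $\Gamma(s,p)$ be the one-round game in which the institutions move in rank order and receive $u_k+p_kb_K$.

\begin{lemma}\label{lem:stage}
In a pool-based equilibrium, let $V_k(h)$ be the expected discounted sum of $u_k$ from a history $h$ of states and signals that ends in state $s$. Given the next signal, let $h^\pm$ be the successors of $h$ for $\xi=\pm1$. Then play in this round is a subgame perfect equilibrium of $\Gamma(s,p)$, where
\[
p_k=\frac{\delta}{2C}\big(V_k(h^+)-V_k(h^-)\big).
\]
\end{lemma}
\begin{proof}
Later play depends on current actions only through the next state. So for any current actions, the total payoff is $u_k+\delta\frac{1+d}2V_k(h^+)+\delta\frac{1-d}2V_k(h^-)$. This equals $u_k+p_kb_K$ plus a constant.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
We use the following fact \citep{harris,borgers}. Consider a perfect-information game with finitely many moves, compact metric action sets, and payoffs jointly continuous in the actions and a parameter. Its set of pure subgame perfect outcomes is nonempty and has closed graph in the parameter. This applies to $\Gamma(s,p)$ once each action is described by its relative position in the interval \eqref{eq:feas}.

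Consider arrays $V=(V_k(s))$ with entries bounded in absolute value by $\max_k\sup|u_k|/(1-\delta)$. Let $s^\pm$ be the successors of $s$, and define $p$ from $V(s^\pm)$ as in Lemma~\ref{lem:stage}. For each $s$, take the convex hull of the vectors
\[
\Big(u_k+\delta\tfrac{1+d}2V_k(s^+)+\delta\tfrac{1-d}2V_k(s^-)\Big)_{k\le K}
\]
over subgame perfect outcomes of $\Gamma(s,p)$. The product of these sets defines a correspondence of the box into itself with nonempty convex values and closed graph. Kakutani's theorem gives a fixed point. In each state, let the signal choose among finitely many equilibria of $\Gamma(s,p)$ with the corresponding weights. The resulting strategies have values $V$, and they form an equilibrium by the one-shot deviation principle.
\end{proof}
The same proof applies to the capped game, whose feasible sets are also nonempty intervals with continuous endpoints.

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
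We claim that for some constant $\theta>0$, the MFG actions have the sign of $x$ and satisfy $\theta|x|\le|b_k|\le C_k|x|$. If $x=0$, all $b_k$ vanish. Let $x>0$, the other case being symmetric, and suppose $b_{k-1}\ge0$. The payoff $u_k$ is concave in $b_k$, with derivative
\[
-\Delta_k(s,b_k)+2\lambda_k(c_kx+b_{k-1}-b_k)/c_k .
\]
This is positive at $\theta x$ for small $\theta$, and negative for $b_k\ge b_{k-1}+c_kx$. The interval \eqref{eq:feas} has lower endpoint at most $b_{k-1}$ and upper endpoint at least $\sigma\min(c_k,1-C)$. The claim follows by induction.

Thus $xd\ge\theta x^2$, and \eqref{eq:drift} gives $\av{x^2}\le M(r+\eta)$. Also $|a_k-\alpha|\le M|x|$ and $|u_k|\le Mx^2$. This proves the bound for MFG, and shows that an optimal joint policy has $\av{\sum_ku_k}\ge-M(r+\eta)$. Finally, $\sum_ku_k=-G_K-\sum_k\lambda_kc_k(a_k-\alpha)^2$, which gives the bound for that policy.
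\end{proof}

\section{Failure of long-term fairness with equal weights}\label{app:equal}

Write $c=c_2$ and $\rho=\lambda/c$. The first condition in \eqref{eq:window} says that
\[
\sqrt c\le\rho\le1/A .
\]
So $c$, $\rho$ and $\lambda=\rho c$ are small when $A$ is large. In this appendix constants depend only on $F,\alpha,\lo,\hi,c_1$, and $o(1)$ tends to zero uniformly as $A\to\infty$. We suppress the argument $s$.

Let $\beta=\frac\sigma4\min(c_1,1-c_1)$. For small $c$ and $|b|\le\beta$, the arguments of $Q$ in $\Delta_1(b)$ and $\Delta_2(b)$ stay in a fixed compact subset of $(0,1)$. We can therefore choose $H\ge m$, independent of $c$, such that $G_1(b)\le Hb^2/2$ for all feasible $b$ and
\begin{equation}\label{eq:local}
\Delta_1',\Delta_2'\le H,\qquad|\Delta_1'-\Delta_2'|=o(1)\qquad\text{on }[-\beta,\beta].
\end{equation}
Every $|b_1|\le\beta$ is feasible. If $|b_1|\le\beta-c$, the feasible set for $b_2$ is $[b_1-cs,\ b_1+c(1-s)]$. The payoffs are
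\[
-u_1=\ell(b_1):=G_1(b_1)+\frac\lambda{c_1}(c_1x-b_1)^2,\qquad u_2(b_1,b_2)=G_1(b_1)-G_2(b_2)-\rho(b_2-b_1-cx)^2 .
\]
For small $\lambda$,
\begin{equation}\label{eq:ell}
\ell(b)\ge\frac m4b^2+\frac{\lambda c_1}2x^2\ \text{ for all feasible }b,\qquad|\ell'(b)|\le M(|b|+\lambda|x|)\ \text{ for }|b|\le\beta .
\end{equation}
By Cauchy--Schwarz and finite variance, any set of applicants of mass $c$ has total score $o(1)\sqrt c$. Lemma~\ref{lem:windfall} then gives
\begin{equation}\label{eq:small}
|u_2|\le o(1)\sqrt c\qquad\text{for all feasible actions.}
\end{equation}

\subsection{A one-round inequality}

\begin{lemma}\label{lem:key}
There is a constant $\epsilon\in(0,1)$ such that the following holds for all large $A$, with $w=\epsilon\rho$. For every $s$, every $p\in\mathbb R^2$, every subgame perfect outcome $(b_1,b_2)$ of $\Gamma(s,p)$ and every $|q|\le\epsilon c$,
\[
J:=u_2-wu_1+qb_2+c\,|p_2-wp_1-q|\ \ge\ \frac{q^2}{4H}+\frac{\epsilon c_1}4c^2x^2 .
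\]
\end{lemma}
\begin{proof}
We choose $\epsilon$ small first and $A$ large afterwards. The constants $M$ in this proof do not depend on $\epsilon$. Since $w\lambda=\epsilon\rho^2c\ge\epsilon c^2$, \eqref{eq:ell} gives
\begin{equation}\label{eq:wl}
w\ell(b_1)\ge\frac{wm}4b_1^2+\frac{\epsilon c_1}2c^2x^2 .
\end{equation}
Institution 2 maximizes the $m$-strongly concave function $b\mapsto u_2(b_1,b)+p_2b$ over an interval of length at most $c$. Its response $B(b_1)$ is therefore unique, and $b_1$ maximizes $-\ell+p_1B$.

Let $b$ be any feasible reply to $b_1$, and put $e=b_2-b$. Strong concavity gives
\[
u_2(b_1,b_2)+qb_2\ge u_2(b_1,b)+qb+\tfrac m2e^2-wp_1e-(p_2-wp_1-q)e .
\]
Since $|e|\le c$ and $\frac m2e^2-wp_1e\ge-w^2p_1^2/(2m)$, we obtain
\begin{equation}\label{eq:base}
J\ge u_2(b_1,b)+qb+w\ell(b_1)-\frac{w^2p_1^2}{2m}.
\end{equation}

\emph{Case 1: $|b_1|\le\sigma c/2$.} We first show that
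\begin{equation}\label{eq:pass}
B(v')-B(v)\ge\frac{2\rho}{H+2\rho}(v'-v)\qquad\text{for }-\beta/2\le v<v'\le\beta/2 .
\end{equation}
This is clear if $B(v')-v'\ge B(v)-v$. Otherwise $B(v')$ is not the upper endpoint of its feasible interval, and $B(v)$ is not the lower endpoint of its own. The first-order conditions then give
\[
\Delta_2(B(v'))+2\rho(B(v')-v'-cx)\ \ge\ p_2\ \ge\ \Delta_2(B(v))+2\rho(B(v)-v-cx).
\]
Together with $0<\Delta_2'\le H$, this yields \eqref{eq:pass}.

A small change of $b_1$ in the direction of $p_1$ is not profitable. By \eqref{eq:pass} and \eqref{eq:ell}, it follows that $\rho|p_1|\le M(|b_1|+\lambda|x|)$. For small $\epsilon$,
\[
\frac{w^2p_1^2}{2m}\le M\epsilon^2(b_1^2+\rho^2c^2x^2)\le\frac m4b_1^2+\rho c^2x^2 .
\]
Take $b=q/(2H)$, which is feasible if $\epsilon\le\sigma H$. When $3\rho\le m/4$,
\[
u_2(b_1,b)+qb\ge\frac m2b_1^2-\frac H2b^2-3\rho(b^2+b_1^2+c^2x^2)+qb\ge\frac m4b_1^2+\frac{q^2}{4H}-3\rho c^2x^2 .
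\]
Now \eqref{eq:wl} and \eqref{eq:base} give $J\ge q^2/(4H)+(\epsilon c_1/2-4\rho)c^2x^2$. This suffices for large $A$.

\emph{Case 2: $\sigma c/2<|b_1|\le\beta/2$.} Moving $b_1$ by $2c$ in the direction of $p_1$ moves $B$ by at least $c$ in that direction. This is not profitable, so $c|p_1|\le2cM(|b_1|+2c+\lambda)$. Hence $|p_1|\le M|b_1|$, and $w^2p_1^2/(2m)\le wmb_1^2/4$ for large $A$.

Let $b$ be the reply that admits purely by score. Consider the applicant at depth $v\in(0,c)$ in the remaining pool. Only mass $c_1$ has been removed, so this applicant's score is at least $Q(c_1+v)$. If $b_1>0$ and $v\le b_1$, the remaining majority applicants alone show that the score is at least
\[
Q\Big(c_1-\frac{b_1-v}{1-s}\Big)\ge Q(c_1+v-b_1)\ge Q(c_1+v)+\frac{b_1}{\bar f}.
\]
For $b_1<0$, the same bound with $|b_1|$ follows from the minority applicants. Integrating over $v$ gives, for large $A$,
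\[
u_2(b_1,b)\ge\frac{\sigma c|b_1|}{2\bar f}-\rho c^2\ge\frac{\sigma c|b_1|}{4\bar f}.
\]
Since $|b|\le|b_1|+c$, we also have $|qb|+q^2/(4H)\le M\epsilon c|b_1|$. So $u_2(b_1,b)+qb\ge q^2/(4H)$ for small $\epsilon$. The claim follows from \eqref{eq:wl} and \eqref{eq:base}.

\emph{Case 3: $|b_1|>\beta/2$.} Here $wmb_1^2/4\ge\epsilon m\beta^2\sqrt c/16$. By \eqref{eq:small}, this exceeds $|u_2|+|qb_2|+q^2/(4H)$ for large $A$. The claim follows from \eqref{eq:wl} and the definition of $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equal}}

Fix $\epsilon$ as in Lemma~\ref{lem:key}, and fix a pool-based equilibrium.

\emph{Step 1: a lower bound on a weighted difference of payoffs.} Let $Y=V_2-wV_1$, a bounded function of the history. Define, for all real $s$,
\[
\Phi(s)=-\frac{\epsilon cC}{2\delta\eta}(s-\lo)^2 .
\]
Choose a history $h$, ending in a state $s$, at which $Y(h)-\Phi(s)$ is within $\eta$ of its infimum over all histories. Put $q=-\epsilon c(s-\lo)$. Then
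\[
\delta\big(\Phi(s\pm\eta)-\Phi(s)\big)=\pm Cq-\epsilon cC\eta/2 .
\]
Projection onto $[\lo,\hi]$ does not decrease $\Phi$. So for every value of the signal,
\[
z^\pm:=\delta\big(Y(h^\pm)-Y(h)-\Phi(s\pm\eta)+\Phi(s)\big)+\eta\ \ge\ 0 .
\]
With $p$ as in Lemma~\ref{lem:stage}, we have $z^+-z^-=2C(p_2-wp_1-q)$. Once $c\le\sigma c_1$, it follows that
\[
\tfrac{1+d}2z^++\tfrac{1-d}2z^-\ge\tfrac\sigma2|z^+-z^-|\ge c\,|p_2-wp_1-q| .
\]
Take the expectation over the signal in the recursion for $Y$. By Lemmas~\ref{lem:stage} and~\ref{lem:key},
\begin{align*}
(1-\delta)Y(h)&=\E\Big[u_2-wu_1+qb_2+\tfrac{1+d}2z^++\tfrac{1-d}2z^-\Big]-\eta-\epsilon cC\eta/2\\
&\ge\E J-2\eta\ \ge\ c^2\Big(\frac{\epsilon^2(s-\lo)^2}{4H}+\frac{\epsilon c_1(\alpha-s)^2}4\Big)-2\eta .
\end{align*}
Since $\lo<\alpha$, the last bracket is at least a constant $\mu>0$, whatever $s$ is. The function $\Phi$ varies by at most $1/\eta$ on $[\lo,\hi]$. By the choice of $h$, we therefore have $Y\ge Y(h)-\eta-1/\eta$ at every history. Thus, from every initial state,
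\begin{equation}\label{eq:diff}
\av{u_2}+w\av{\ell}\ge\mu c^2-3(r+\eta).
\end{equation}

\emph{Step 2: an upper bound on the loss of institution 1.} Suppose that it deviates to $b_1=2c\sign(x)$ in every round. Since $|b_2-b_1|\le c$, we get $xd\ge cx^2$. Then \eqref{eq:drift} gives $\lambda\av{x^2}\le r+\eta\le c^2$. Under this deviation $\ell\le M(c^2+\lambda x^2)$. The deviation is not profitable, so in equilibrium $\av\ell\le Mc^2$. By \eqref{eq:ell}, the equilibrium satisfies
\begin{equation}\label{eq:mom}
\av{b_1^2}\le Mc^2,\qquad\av{x^2}\le Mc^2/\lambda\le M\sqrt c .
\end{equation}
Since $w\le1/A$ and $r+\eta\le c^2/A$, \eqref{eq:diff} gives $\av{u_2}\ge\mu c^2/2$ for large $A$. As $u_1+u_2\le0$, also $\av{u_1}\le-\mu c^2/2$.

\emph{Step 3: this gain requires unbalanced classes.} For all feasible actions,
\[
u_2\le o(1)\,b_1^2+Hc\,|b_1|\,|a_2-s| .
\]
For $|b_1|>\beta$ this follows from \eqref{eq:small}. For $|b_1|\le\beta$, convexity gives $u_2\le G_1(b_1)-G_2(b_1)-\Delta_2(b_1)(b_2-b_1)$, and we use \eqref{eq:local} and $b_2-b_1=c(a_2-s)$. By Cauchy--Schwarz and \eqref{eq:mom},
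\[
\mu c^2/2\le o(1)\,c^2+Mc^2\av{(a_2-s)^2}^{1/2}.
\]
So $\av{(a_2-s)^2}\ge1/M$ for large $A$. Finally, $(a_2-\alpha)^2\ge\frac12(a_2-s)^2-x^2$, and $\av{x^2}=o(1)$ by \eqref{eq:mom}. \qed

\section{The limiting pool with unequal weights}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\Lambda=\min_{k<K}\lambda_k$. Constants here do not depend on $\lambda_1,\dots,\lambda_{K-1}$.

Since $C_{K-1}<\sigma$, every $a_k\in[0,1]$ is feasible for $k<K$. Also $b_{K-1}\in[-C_{K-1}s,\ C_{K-1}(1-s)]$. By \eqref{eq:feas}, institution $K$ can therefore always choose any $b_K$ with
\[
|b_K|\le\theta:=\min\{\sigma C-C_{K-1},\ \sigma(1-C)\},
\]
and $\theta>0$. Let $e=\sum_{k<K}(a_k-\alpha)^2$, so that $|b_{K-1}-C_{K-1}x|\le\sqrt e$. The payoff $u_K(s,b_{K-1},b_K)$ is a fixed, bounded, uniformly continuous function, and $u_K(s,C_{K-1}x,0)=\psi(s)$.

\emph{Step 1: the higher-ranked institutions stay near the target.} Institution $k<K$ can secure $-M$ by always choosing $a_k=\alpha$, while $u_k\le M-\lambda_kc_k(a_k-\alpha)^2$. So from every initial state,
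\begin{equation}\label{eq:e}
\av e\le M/\Lambda .
\end{equation}

\emph{Step 2: they do so on a block of states near a maximizer.} Fix a maximizer $s^*$ of $\psi$, an integer $n\ge1$ and $\kappa\in(0,\theta]$. Let $\bar e(s)$ be the equilibrium mean of $e$ in state $s$, and put
\[
E_n(s)=\sum_{|s'-s|\le n\eta}\bar e(s'),
\]
where the sum is over grid states. Let $P$ be the equilibrium transition matrix. Each neighboring state is reached with probability at least $\sigma/2$, so $E_n\le(2/\sigma)^n\sum_{j=0}^nP^j\bar e$. Also $\av{P^j\bar e}\le\delta^{-j}\av e\le2^j\av e$. Hence $\av{E_n}\le M_n/\Lambda$, with $M_n$ depending on $n$.

Start the chain within $\eta$ of $s^*$. In rounds $t\le\kappa/\eta$ it stays within $\kappa+\eta$ of $s^*$. These rounds have total weight at least $1-\delta^{\kappa/\eta}\ge r\kappa/2$ for small $r$. So there is a state $y$ with
\[
|y-s^*|\le\kappa+\eta,\qquad E_n(y)\le\frac{2M_n}{\kappa r\Lambda}\longrightarrow0 .
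\]

\emph{Step 3: the last institution can hold the pool in this block.} Let it deviate to $b_K=\kappa\sign(y-s)$. Apply Lemma~\ref{lem:drift} with $\phi'(s)$ equal to $(s-y)/(n\eta)$ truncated to $[-1,1]$. Under the deviation,
\[
\frac\kappa C\av{\mathbf 1\{|s-y|\ge n\eta\}}\le r+\frac1{2n}.
\]
The other institutions use Markov strategies and move first, so their actions in each state have the same distribution as before. In every state of the block, the mean of $e$ is therefore at most $E_n(y)$. By uniform continuity, the payoff from the deviation has lower limit at least $\psi(s^*)-\omega(\kappa)-M/(\kappa n)$, where $\omega(\kappa)\to0$ as $\kappa\to0$. The equilibrium payoff is at least as large. Letting $n\to\infty$ and then $\kappa\to0$ gives
\begin{equation}\label{eq:lower}
\liminf\av{u_K}\ge\max\psi .
\end{equation}

\emph{Step 4: it gains nothing from moving the pool back and forth.} By concavity in $b_K$ and $\Delta_K(s,0)=0$,
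\[
u_K(s,b_{K-1},b_K)\le u_K(s,b_{K-1},0)+\frac{2\lambda_K}{c_K}(c_Kx+b_{K-1})\,b_K .
\]
Using \eqref{eq:e} and then \eqref{eq:drift}, we find that in equilibrium
\[
\av{u_K}\le\av{\psi(s)}+\frac{2\lambda_KC^2}{c_K}\av{xd}+o(1)\le\av{\psi(s)}+o(1).
\]
With \eqref{eq:lower}, this proves $\av{\psi(s)}\to\max\psi$. Concentration follows from the continuity of $\psi$.

\emph{Step 5: the three cases.} If $\lambda_K>\lambda^*$, then $\psi\le-x^2/M$ and $\max\psi=0$. So $\av{x^2}\to0$, and $\av{G_{K-1}}\to0$ by \eqref{eq:e}. Now \eqref{eq:u} and \eqref{eq:lower} give $\av{(a_K-\alpha)^2}\to0$. With \eqref{eq:e}, this proves (a).

If $\lambda_K<\lambda^*$, then $\max\psi>0=\psi(\alpha)$. So $\liminf\av{x^2}>0$, and \eqref{eq:drift} proves (b).

For (c), put $D=C_{K-1}$. By \eqref{eq:total},
\[
W(s)=\int_0^DQ-s\int_0^{\alpha D/s}Q-(1-s)\int_0^{(1-\alpha)D/(1-s)}Q .
\]
Differentiating twice gives
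\[
W''(s)=-\frac{\alpha^2D^2}{s^3}Q'\Big(\frac{\alpha D}s\Big)-\frac{(1-\alpha)^2D^2}{(1-s)^3}Q'\Big(\frac{(1-\alpha)D}{1-s}\Big)\ge\frac{D^2}{\bar f}\Big(\frac{\alpha^2}s+\frac{(1-\alpha)^2}{1-s}\Big)\ge\frac{D^2}{\bar f}.
\]
Under the condition in (c), $\psi$ is therefore strictly convex, and its maximizers are endpoints. Since $\psi(\alpha)=\psi'(\alpha)=0$, we have $\psi(\lo)>0$. Hence $\psi(\hi)<\psi(\lo)$ when $\hi$ is close to $\alpha$.
\end{proof}

\section{Long-term fairness under capped preferences}\label{app:cap}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
(a) The function $\Delta_k(s,\cdot)$ vanishes at zero and has slope at least $m$. So for $k<K$ the cap implies
\begin{equation}\label{eq:capb}
xb_k\ge0,\qquad|b_k|\le\gamma|x|/m,\qquad G_k(s,b_k)\le b_k\Delta_k(s,b_k)\le\gamma xb_k .
\end{equation}

We first bound the last institution's payoff from below. Let $\theta=\sigma\min(c_K,1-C)$, and suppose that it always chooses the feasible $b_K$ nearest to $\theta x$. By \eqref{eq:feas} and \eqref{eq:capb}, this action has the sign of $x$ and satisfies
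\[
\theta|x|\le|b_K|\le\max(\theta|x|,|b_{K-1}|)\le M|x| .
\]
Hence $u_K\ge-Mx^2$ and $xd\ge\theta x^2$. By \eqref{eq:drift}, this strategy earns at least $-M(r+\eta)$, and so does any best response.

Next we bound the payoff of an arbitrary strategy from above. Put $z=s-a_K$, so that $b_{K-1}=b_K+c_Kz$. By \eqref{eq:capb}, and by maximizing over $z\in\mathbb R$,
\begin{align*}
u_K&\le\gamma xb_K-\frac m2b_K^2+c_K\big(\gamma xz-\lambda_K(x+z)^2\big)\\
&\le\gamma C\,xd-\frac m2b_K^2-c_K\gamma\Big(1-\frac\gamma{4\lambda_K}\Big)x^2 .
\end{align*}
By \eqref{eq:drift}, the first term averages to at most $\gamma C(r+\eta)/2$. Since $0<\gamma<4\lambda_K$, comparing the two bounds gives $\av{x^2}+\av{b_K^2}\le M(r+\eta)$. By \eqref{eq:capb}, the same bound holds for every $\av{b_k^2}$. It then holds for $\mathcal L$, because $a_k-\alpha=(b_k-b_{k-1})/c_k-x$.

(b) Take $c_1=c_2=c=0.1$, $\alpha=0.5$ and $[\lo,\hi]=[0.4,0.6]$. Choose $x_0\in(0,0.1)$ with $\gamma x_0>0.4\lambda_2$. Let $Q:[0,1]\to[0,\gamma x_0]$ be continuously differentiable, with $Q'<0$, and close in $L^1$ to $\gamma x_0\mathbf 1_{[0,c]}$. This defines a regular distribution with $|\Delta_1|\le\gamma x_0$. By \eqref{eq:total}, $G_1(s,b)$ is uniformly close to $\gamma x_0|b|$.

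Let institution 1 choose $b_1=cx$ when $x\ge x_0$, and $b_1=0$ otherwise. This rule obeys the cap. For $x\in[x_0,0.1]$, the payoff of institution 2 at $b_2=0$ is $G_1(s,cx)-4\lambda_2cx^2$. It is uniformly close to
\[
cx(\gamma x_0-4\lambda_2x)\ge cx_0(\gamma x_0-0.4\lambda_2)>0 .
\]
Fix $Q$ so that this payoff is positive on $[x_0,0.1]$. By continuity there is $\kappa\in(0,0.03)$ such that $b_2=-\kappa$ earns at least $\kappa$ whenever $x\ge x_0$. This action is feasible in every state.

If institution 2 always plays it, then \eqref{eq:drift} with $y=\lo$ gives $\av{s-\lo}\to0$. Its best responses therefore satisfy $\liminf\av{u_2}\ge\kappa$. But $u_2\le G_1\le\gamma cx^2$ by \eqref{eq:capb}. So $\liminf\av{x^2}\ge\kappa/(\gamma c)$, and \eqref{eq:drift} gives the same lower bound for $\mathcal L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:commit}]
Let $\lambda$ be the common weight. For $x>0$, the Fair-Greedy action satisfies $0<b_1\le c_1x$, by the proof of Proposition~\ref{prop:bench}. Lowering $b_1$ is feasible and not profitable, so
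\[
0\le\Delta_1(s,b_1)\le2\lambda(x-b_1/c_1)\le2\lambda x .
\]
The case $x<0$ is symmetric, and $b_1=0$ when $x=0$. Thus the $\gamma$-cap holds with $\gamma=2\lambda<4\lambda$. Theorem~\ref{thm:cap}(a) and $|u_1|\le Mx^2$ give the two limits. In the markets of Theorem~\ref{thm:equal}, every pool-based equilibrium has $\av{u_1}\le-\nu c_2^2$, which proves the last claim.
\end{proof}

\end{document}
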